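# Uncentered Cryo-EM via Deconvolution: Under Generic Shifts, the Second Moment Determines a Generic Angularly Band-Limited Molecule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cryo-electron microscopy with uniform orientations, the second moment of centered images does not determine the molecule, and the number of images must grow like $\sigma^6$ with the noise level $\sigma$. We show that imperfect centering can remove this obstruction. We consider compactly supported molecules of spherical harmonic degree at most $L$. The orientation and the bounded image shift have an unknown joint law and are independent of the noise. Fix any viewing distribution that is not finitely supported, for instance the uniform one. For a generic molecule and a generic joint law with this viewing distribution, the second moment of one dataset determines the molecule up to rotation and reflection. The sample complexity is then $\sigma^4$. In finite-dimensional models the error is $O(\sigma^2/\sqrt N)$, with a non-explicit constant, and in a piecewise harmonic model $2L+1$ radial shells suffice. We also count the solutions exactly for uniform orientations and triaxial centering errors in the frame of the molecule, when $L$ is large enough. The main tool is a matrix-valued analogue of Kotlarski's lemma.

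## 1. Introduction

### 1.1 Aim

This paper asks what unknown translations do to the sample complexity of cryo-electron microscopy (cryo-EM). Al-Ghattas, Little, Sanz-Alonso and Sweeney [3] showed that multi-reference alignment (MRA) of a compactly supported function under bounded translations is a Kotlarski deconvolution problem, solvable from second moments. Their motivating application is cryo-EM, where the signal is also rotated and projected. There, uniform orientations are the standard case in which second moments fail [12], and shifts are treated as a nuisance to be removed in advance.

We show that rotations and shifts together can be easier than rotations alone. For a generic angularly band-limited molecule, the second moment can be deconvolved into separate statistics for each value of the unobserved shift. If the shift depends generically on the orientation, these statistics determine the molecule. The shifts may be arbitrarily small and the orientations exactly uniform.

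### 1.2 Centered and uncentered models

We observe $N$ independent images of a molecule $f:\mathbb R^3\to\mathbb R$,
$$
y_n=F_n+\sigma\eta_n,\qquad F_n(t)=\int_{\mathbb R}f\big(U_n(t-\zeta_n)+z\nu_n\big)\,dz,\qquad t\in D\subset\mathbb R^2. \tag{1.1}
$$
The orientation $U_n$ is a $3\times2$ matrix with orthonormal columns. The viewing direction $\nu_n$ is a unit normal to its range, and $\zeta_n\in\mathbb R^2$ is the shift. We call $(U_n,\zeta_n)$ the *pose*. The centered model has $\zeta_n=0$.

### 1.3 Comparison between the models

**Signal modeling.** As in [6, 10, 13, 16], the spherical harmonic expansion of $f$ stops at a known degree $L$. As in [3], $f$ is a compactly supported function. Its radial profiles range over an infinite-dimensional space unless we say otherwise.

**Shift modeling.** Shifts are bounded and noncyclic, and they may depend on the orientation. For example, suppose each image is centered on a marker whose position on the molecule varies. Then $\zeta=U^{\mathsf T}Z$ for a random vector $Z$ in the frame of the molecule. An observer cannot simulate such shifts from centered images, which is why they can carry information.

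**Noise modeling.** The noise is white, Gaussian, of known variance, and independent of the pose. This excludes centering an image with the same noisy pixels that are then analyzed. We omit the contrast transfer function.

### 1.4 Recovery guarantees in earlier work

For centered images with uniform orientations, the second moment leaves one unknown orthogonal matrix in each harmonic degree [12]. This forces a sample complexity of at least $\sigma^6$ [2, 6]. Third-moment guarantees appear in [5, 6, 10].

Second moments can suffice under a prior such as sparsity [9], or when the group elements are not uniform. The latter was shown for cyclic shifts in [1] and for unprojected volumes in [8]. For cryo-EM, Sharon et al. [16] obtain finitely many solutions for a range of band limits. The closest result is that of Kileel, Mickelin, Singer and Xu [13]. They prove uniqueness from *two* centered datasets, one uniform and one generic and non-uniform, and leave shifts to a centering algorithm [11]. Here the shifts play the role of the additional datasets.

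For rigid motions without projection, Balanov, Bendory and Edidin [4] assume that rotations and translations are independent. They remove the translations at the cost of two extra moment orders. To our knowledge, it has not been shown before that translations can lower the required order.

### 1.5 Outline and main contributions

All results concern molecules of angular degree at most $L$ and bounded shifts.

- Section 2 proves that the second moment identifies every *radially independent* molecule under every *informative* pose law (Theorem 2.3). Both conditions are generic. Neither is imposed on competing explanations of the data.
- Section 3 treats radially independent molecules, uniform orientations and $\zeta=U^{\mathsf T}Z$, where $\mathbb E ZZ^{\mathsf T}$ has distinct eigenvalues. For large enough $L$ there are exactly $1,1,2$ or $16$ solutions, according as the law of $Z$ has $1,2,4$ or $8$ symmetries (Theorem 3.1).
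- Section 4 proves the sample complexity $\sigma^4$ under the conditions of Theorem 2.3, and the rate $\sigma^2/\sqrt N$ in finite-dimensional models. It also gives lower bounds.
- Section 5 replaces radial independence by genericity in a model with only $2L+1$ shells (Theorem 5.1).

Auxiliary results are proved in the appendices.

## 2. Uncentered cryo-EM: functional setting and deconvolution

### 2.1 Problem setting

Fix $L\ge2$. Let $H_\ell$ be the real spherical harmonics of degree $\ell$, extended off $S^2$ as homogeneous polynomials. Put $V_k=H_0\oplus\dots\oplus H_k$ and $V=V_L$. The inner product $\langle\cdot,\cdot\rangle$ refers to the uniform probability on $S^2$, and $(Y_j)$ is an orthonormal basis of $V$ with $Y_j\in H_{\ell_j}$. Linear maps are extended to complex functions by linearity. Products of two elements of $V$ span $V_{2L}$. Also $\deg(vw)=\deg v+\deg w$, because $|x|^2$ is irreducible.

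Let $\mathcal F_L$ be the set of real, compactly supported $f\in L^2(\mathbb R^3)$ with $\int f=1$ and $f(\varrho\,\cdot)\in V$ for almost every $\varrho>0$. Expanding $f^{\rm ft}(x)=\int f(t)e^{-it\cdot x}dt$ in solid harmonics gives
$$
f^{\rm ft}(x)=\sum_j A_j(|x|^2)\,Y_j(ix), \tag{2.1}
$$
where the $A_j$ are entire and real on the real axis.

A *pose law* $P$ is a distribution of $(U,\zeta)$, with $\zeta$ bounded, that is invariant under $(U,\zeta)\mapsto(UQ^{\mathsf T},Q\zeta)$ for all $Q\in O(2)$. The observer can enforce this invariance by rotating and reflecting each image at random. Write
$$
\theta=Ue_1,\qquad \chi_u=e^{-i\zeta\cdot u}.
$$
By the Fourier slice theorem, $F^{\rm ft}(\omega)=\chi_\omega f^{\rm ft}(U\omega)$. The second moment is therefore
$$
\Psi(\omega_1,\omega_2)=\mathbb E\big[f^{\rm ft}(U\omega_1)f^{\rm ft}(U\omega_2)\chi_{\omega_1+\omega_2}\big].
$$
The molecule can be identified only up to the equivalence $f\sim f\circ G$, $G\in O(3)$. Tildes mark the objects attached to a second pair $(\tilde f,\tilde P)$.

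**Definition 2.1.**

(i) A molecule $f\in\mathcal F_L$ is *radially independent* if the $A_j$ are linearly independent over the field $\mathbb R(a)$ of rational functions.

(ii) A pose law is *informative* if no nonzero $h\in V_{2L}$ satisfies $\mathbb E[h(\theta)\mid\zeta]=0$. Equivalently, no nonzero real or complex $h$ of degree at most $2L$ has $\mathbb E[h(\theta)\chi_u]=0$ on an open set of $u$.

**Proposition 2.2 (Genericity).**

(a) Radially independent molecules exist. If a finite-dimensional affine subspace of $\mathcal F_L$ contains one, then almost all of its elements are radially independent.

(b) Fix $\delta>0$ and an $O(2)$-invariant law of $U$ whose viewing direction is not confined to a finite set. Among pose laws with this marginal and $|\zeta|\le\delta$, the informative ones form a weakly open and dense set.

(c) Let $U$ be uniform and $\zeta=U^{\mathsf T}Z$, with $Z$ bounded and independent of $U$. The law is informative if $\mathbb E[h(Z)\mid |Z|]\ne0$ for every nonzero $h\in H_\ell$, $\ell\le2L$. This holds if the support of $Z$ consists of at least $4L+1$ generic points.

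The condition in (c) is unchanged by rescaling $Z$. Adding one suitable atom with a new norm also makes $Z$ centered.

### 2.2 Identifiability from second-order statistics

**Theorem 2.3 (Identification).** Let $f\in\mathcal F_L$ be radially independent and let $P$ be informative. If any $\tilde f\in\mathcal F_L$ and any pose law $\tilde P$ satisfy $\tilde\Psi=\Psi$, then $\tilde f\sim f$.

The proof rests on the following result, which assumes nothing about the dependence between shift and orientation.

**Theorem 2.4 (Deconvolution).** Let $f\in\mathcal F_L$ be radially independent, and suppose that $\mathbb E\,v(\theta)^2>0$ for all nonzero $v\in V$. Let $\tilde f\in\mathcal F_L$ and a pose law $\tilde P$ satisfy $\tilde\Psi=\Psi$. Then there is a linear bijection $T:V\to V$ that preserves parity, fixes the constants, and satisfies
$$
\tilde f^{\rm ft}(r\,\cdot)=T\big[f^{\rm ft}(r\,\cdot)\big],\qquad r\in\mathbb R, \tag{2.2}
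$$
$$
\tilde{\mathbb E}\big[Tv(Ue)\,Tw(Ue')\,\chi_u\big]=\mathbb E\big[v(Ue)\,w(Ue')\,\chi_u\big] \tag{2.3}
$$
for all $v,w\in V$, all unit vectors $e,e'\in\mathbb R^2$, and all $u\in\mathbb R^2$.

In $\Psi$, the frequency $u=\omega_1+\omega_2$ of the shift is tied to the frequencies of the molecule. In (2.3) it is a free variable.

*Proof.* We use the following separation principle. Let $C_1,\dots,C_m$ be entire, real on $\mathbb R$, and independent over $\mathbb R(a)$. Then the products $C_j(a)C_k(b)$ are independent over $\mathbb R(a,b)$ on any open subset of $\mathbb R^2$. To see this, clear denominators, continue analytically, and apply independence in one variable at a time. The same holds for three factors.

*Step 1: the radial functions.* Fix $u\ne0$ and consider
$$
\mathbb E\big[Y_j(iU\omega)\,Y_k(iU(u-\omega))\,\chi_u\big].
$$
This is a polynomial in $\omega$ of degree at most $2L$. Invariance of $P$ under $Q=-I$ makes it real. It is also invariant under the reflection fixing $u$, so it is a polynomial in $|\omega|^2$ and $\omega\cdot u$. It is therefore a real polynomial $B^u_{jk}(a,b)$ in $a=|\omega|^2$ and $b=|u-\omega|^2$. The pairs $(a,b)$ fill a set with nonempty interior, and
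$$
\Psi(\omega,u-\omega)=A(a)^{\mathsf T}B^u(a,b)A(b). \tag{2.4}
$$
At $\omega=e_1$, as $u\to0$, the matrix tends to $\big(i^{\ell_j-\ell_k}\mathbb E[Y_j(\theta)Y_k(\theta)]\big)$, which is invertible. Hence $\det B^u\not\equiv0$ for small $u$.

Complete $A$ to a basis $(A,C)$ of the $\mathbb R(a)$-span of the entries of $A$ and $\tilde A$. Write $\tilde A=MA+M'C$ with rational matrices $M,M'$. The separation principle gives, for all $u\neq0$,
$$
M(a)^{\mathsf T}\tilde B^u(a,b)M(b)=B^u(a,b),\qquad M(a)^{\mathsf T}\tilde B^u(a,b)M'(b)=0. \tag{2.5}
$$
For small $u$, the first identity shows that $M$ and $\tilde B^u$ are invertible. The second then gives $M'=0$, so $\tilde A=MA$.

*Step 2: a rational family of operators.* Define
$$
T(r)Y_k=\sum_j(ir)^{\ell_j-\ell_k}M_{jk}(r^2)\,Y_j. \tag{2.6}
$$
By (2.1), $\tilde f^{\rm ft}(r\,\cdot)=T(r)[f^{\rm ft}(r\,\cdot)]$. Taking $\omega=re$ and $u-\omega=r'e'$ in (2.5) yields
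$$
\tilde{\mathbb E}\big[T(r)v(Ue)\;T(r')w(Ue')\,\chi_{re+r'e'}\big]=\mathbb E\big[v(Ue)w(Ue')\chi_{re+r'e'}\big]. \tag{2.7}
$$
Since shifts are bounded, (2.7) extends to all complex $r,r'$ that are not poles.

*Step 3: the family is constant.* Take $e=e'=e_1$, $r'=-\bar r$ and $w=\bar v$. Since $T(-\bar r)\bar v=\overline{T(r)v}$,
$$
\tilde{\mathbb E}\big[|T(r)v(\theta)|^2e^{2\zeta_1\operatorname{Im}r}\big]=\mathbb E\big[|v(\theta)|^2e^{2\zeta_1\operatorname{Im}r}\big], \tag{2.8}
$$
where $\zeta_1$ is the first coordinate of $\zeta$. At a real $r$ this shows that $T(r)$ is bijective. It follows that $v\mapsto(\tilde{\mathbb E}|v(\theta)|^2)^{1/2}$ is a norm. Identity (2.8) then bounds $T(r)$ on every horizontal strip. A rational function with this property is constant.

Call the constant $T$. It is real because $T(-\bar r)=\overline{T(r)}$. The entries of (2.6) with $\ell_j-\ell_k$ odd are odd in $r$, so they vanish and $T$ preserves parity. Setting $r=0$ in (2.2) gives $T1=1$. If $e,e'$ are linearly independent, $re+r'e'$ ranges over $\mathbb R^2$, so (2.7) gives (2.3). The remaining pairs $e,e'$ follow by continuity. ∎

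**Lemma 2.5 (Multiplicative maps).** Let $S:V\to V$ be linear and parity preserving, with $S1=1$. Suppose $S(vw)=Sv\,Sw$ whenever $\deg v+\deg w\le L$. Then $Sv=v\circ G$ for some $G\in O(3)$.

*Proof.* Since $(Sx_i)^L=S(x_i^L)\in V$, the function $Sx_i$ has degree at most one. It is odd, so $Sx_i=(Gx)_i$ for a matrix $G$. On the sphere, $|Gx|^2=S(\sum_i x_i^2)=1$, so $G$ is orthogonal. Multiplicativity now determines $S$ on all monomials. ∎

*Proof of Theorem 2.3.* An informative law satisfies the hypothesis of Theorem 2.4. Let $S=T^{-1}$. For $\deg v+\deg w\le L$, put
$$
h=Sv\cdot Sw-S(vw)\cdot S1\in V_{2L}.
$$
By (2.3) with $e=e'=e_1$,
$$
\mathbb E[h(\theta)\chi_u]=\tilde{\mathbb E}[(vw-vw)(\theta)\chi_u]=0\qquad\text{for all }u.
$$
Thus $h=0$. Lemma 2.5 and (2.2) give $\tilde f\sim f$. ∎

### 2.3 Deconvolution perspective

In [3], the second moment is $f^{\rm ft}(\omega_1)f^{\rm ft}(\omega_2)p^{\rm ft}(\omega_1+\omega_2)$, up to a sign convention, where $p$ is the law of the shift. Kotlarski's lemma [14] separates the two unknown factors. Equation (2.4) has the same form, with a vector in place of $f^{\rm ft}$ and a matrix in place of $p^{\rm ft}$. Theorem 2.4 separates these up to one constant matrix.

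Inverting the Fourier transform in $u$ shows that the same matrix matches the second moments conditional on almost every value of $\zeta$. Definition 2.1(ii) asks that the conditional laws of the orientation be varied enough. It is a finite-dimensional form of the completeness condition used with instrumental variables [15].

## 3. Uniform orientations and triaxial centering errors

Simple errors, such as a vector $Z$ uniform on an ellipsoid, are too symmetric to be informative. They still reduce Kam's continuous ambiguity to a short list.

Let $U$ be uniform and $\zeta=U^{\mathsf T}Z$, with $Z$ bounded and independent of $U$. Call $Z$ *triaxial* if $\mathbb E ZZ^{\mathsf T}$ has distinct eigenvalues $\lambda_1,\lambda_2,\lambda_3$, and use its eigenvectors as axes. The group
$$
\Gamma=\{G\in O(3):GZ\text{ has the law of }Z\}
$$
then consists of diagonal sign matrices. Let $k_0\ge2$ be the least integer such that every $G\in O(3)$ preserving the moments of $Z$ up to order $k_0$ lies in $\Gamma$. It is finite, because only eight matrices preserve the second moments and a bounded law is determined by its moments.

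**Theorem 3.1 (Number of solutions).** Let $L\ge3$, let $f\in\mathcal F_L$ be radially independent, and let $Z$ be triaxial. Let $n$ be the number of inequivalent $\tilde f\in\mathcal F_L$ that produce $\Psi$ under some pose law. Then
$$
2^{|\Gamma|-1}/|\Gamma|\le n\le16,
$$
with equality on the left if $L\ge k_0+3$. For such $L$, the second moment determines $f$ if and only if $|\Gamma|\le2$.

Let $\Pi$ be the orthogonal projection onto $V$, and write $\mathcal M_hv=\Pi(hv)$. Put $m_k(x)=\mathbb E(Z\cdot x)^k$. The next lemma, proved in Appendix B, deals with the fact that the competing pose law is arbitrary.

**Lemma 3.2.** In this setting, the map $T$ of Theorem 2.4 is orthogonal and preserves each $H_\ell$. Moreover, $T\mathcal M_{m_k}=\mathcal M_{Tm_k}T$ for $k\le L$.

*Proof of Theorem 3.1.* Let $\tilde\Psi=\Psi$. After an orthogonal change of $\tilde f$, we may assume $T=I$ on $H_1$. Put $q=m_2=\sum_i\lambda_ix_i^2$. Lemma 3.2 gives $\langle Tq,x_ix_j\rangle=\langle q,x_ix_j\rangle$ for all $i,j$. Hence $Tq=q$, and $T$ commutes with $\mathcal M_q$.

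*Step 1: reduction to signs.* Let $W_k$ be the homogeneous polynomials of degree $k$ on $\mathbb R^3$. Restriction to the sphere identifies $W_k$ with $H_k\oplus H_{k-2}\oplus\cdots$, so $T$ acts on $W_k$ for $k\le L$. It commutes with the Laplacian $\Delta$. On $W_k$ with $k\le L-2$, it commutes with multiplication by $|x|^2$ and by $q$.

It also commutes with $v\mapsto\Delta(qv)$ on $W_k$ for every $k\le L$. Indeed, the only component of $qv$ that can lie outside $V$ is the harmonic one, and $\Delta$ annihilates it. Let $\mathcal D=\sum_i\lambda_ix_i\partial_i$. We have the standard commutator identities
$$
\Delta(qv)-q\Delta v=4\mathcal Dv+2\Big(\sum_i\lambda_i\Big)v,\qquad \mathcal D(qv)-q\mathcal Dv=2\Big(\sum_i\lambda_i^2x_i^2\Big)v.
$$
By the first, $T$ commutes with $\mathcal D$. By the second, it commutes with multiplication by $\sum_i\lambda_i^2x_i^2$ on $W_k$, $k\le L-2$. Since the $\lambda_i$ are distinct, Vandermonde inversion gives the same for each $x_i^2$.

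The inner product $\langle v,w\rangle_\partial=v(\partial)w$ on $W_k$ is $O(3)$-invariant, and monomials are orthogonal for it. By Schur's lemma, $T$ is orthogonal for it too. Now $T$ preserves $\sum_ix_i^2W_{k-2}$, and hence also its complement, which is spanned by the monomials $x^\alpha$ with $\alpha\in\{0,1\}^3$ and $|\alpha|=k$. On these monomials $\mathcal D$ has distinct eigenvalues. Therefore $Tx^\alpha=\epsilon(\alpha)x^\alpha$ with $\epsilon(\alpha)=\pm1$.

It follows that $T$ is the map $T_\epsilon$ that multiplies every monomial with exponent $\alpha$ modulo 2 by $\epsilon(\alpha)$. Here $\epsilon(0)=1$. Multiplying $\epsilon$ by a character of $\mathbb Z_2^3$ only reflects $\tilde f$. Thus $n\le2^7/8=16$.

*Step 2: constraints on the signs.* Let $L\ge k_0+3$, and let $\Gamma^\perp$ be the group of $\alpha\in\mathbb Z_2^3$ for which $x^\alpha$ is $\Gamma$-invariant. Suppose $\mathbb EZ^\gamma\ne0$ with $|\gamma|=k\le k_0$, and let $\alpha=\gamma\bmod2$. Then $m_k$ has a nonzero component of parity $\alpha$. Lemma 3.2 gives $T(m_kx^\beta)=Tm_k\,Tx^\beta$ for all $\beta\in\{0,1\}^3$, so
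$$
\epsilon(\alpha+\beta)=\epsilon(\alpha)\epsilon(\beta).
$$
These $\alpha$ generate $\Gamma^\perp$, so the identity holds for all $\alpha\in\Gamma^\perp$. In particular, $\epsilon$ restricts to a character of $\Gamma^\perp$. Extend this character to $\mathbb Z_2^3$ and divide by it. Then $\epsilon$ becomes a function on $\mathbb Z_2^3/\Gamma^\perp$, a group of order $|\Gamma|$. Modulo characters, there are $2^{|\Gamma|-1}/|\Gamma|$ such functions with $\epsilon(0)=1$.

*Step 3: all these signs occur.* Let $L\geq3$. Decompose $f=\sum_\kappa f_\kappa$ according to the characters $\kappa\in\mathbb Z_2^3/\Gamma^\perp$ of $\Gamma$, and put $f_\epsilon=\sum_\kappa\epsilon(\kappa)f_\kappa$. For $G\in\Gamma$, the substitution $(U,Z)\mapsto(GU,GZ)$ preserves both the law and $\zeta$. It multiplies the $(\kappa,\kappa')$ cross term of $\Psi$ by $\kappa(G)\kappa'(G)$. The terms with $\kappa\neq\kappa'$ therefore vanish, and $(f_\epsilon,P)$ has second moment $\Psi$. Similarly, it has the same first moment as $(f,P)$.

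Finally, the functions $f^{\rm ft}(r\,\cdot)$ span the complexification of $V$. Hence $f_\epsilon=f_{\epsilon'}\circ G$ forces $T_{\epsilon\epsilon'}v=v\circ G$ on $V$. Then $G$ is diagonal and $\epsilon\epsilon'$ is a character. ∎

When the second moment leaves an ambiguity, the bispectrum
$$
\mathcal B(\omega_1,\omega_2)=\mathbb E[F^{\rm ft}(\omega_1)F^{\rm ft}(\omega_2)F^{\rm ft}(-\omega_1-\omega_2)]
$$
removes it, however the shifts depend on the orientation.

**Proposition 3.3.** Let $f\in\mathcal F_L$ be radially independent, and let $P$ be any pose law whose viewing direction is not confined to a finite set. If $\tilde f\in\mathcal F_L$ and $\tilde P$ satisfy $\tilde\Psi=\Psi$ and $\tilde{\mathcal B}=\mathcal B$, then $\tilde f\sim f$.

## 4. Theoretical guarantees

### 4.1 Error bounds

Let $\Theta\subset\mathcal F_L$ be a set of molecules supported in the unit ball that is compact in $L^2$. Let $\mathcal P$ be the weakly compact set of all pose laws with $|\zeta|\le1$. Take $D$ to be the disk of radius 2, and let $\sigma\ge1$. We measure error by
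$$
d(f',f)=\min_{G\in O(3)}\|f'-f\circ G\|_2.
$$
For moments, $\|\cdot\|_\infty$ is the supremum over $|\omega_1|,|\omega_2|\le1$.

**Estimator.**

1. Compute $\widehat\Psi(\omega_1,\omega_2)=N^{-1}\sum_ny_n^{\rm ft}(\omega_1)y_n^{\rm ft}(\omega_2)-\sigma^2\mathbf 1_D^{\rm ft}(\omega_1+\omega_2)$.
2. Let $(\widehat f,\widehat P)$ be a measurable minimizer of $\|\Psi_{f',P'}-\widehat\Psi\|_\infty$ over $\Theta\times\mathcal P$.

**Lemma 4.1 (Stability).** Suppose $\Theta$ spans a finite-dimensional space, $f\in\Theta$ is radially independent, and $P\in\mathcal P$ is informative. Then there is $C=C(f,P,\Theta)$ such that $d(f',f)\le C\|\Psi_{f',P'}-\Psi\|_\infty$ for all $(f',P')\in\Theta\times\mathcal P$.

**Theorem 4.2 (Recovery).** Let $(f,P)\in\Theta\times\mathcal P$.

(a) Assume the conditions of Theorem 2.3, or those of Theorem 3.1 with $|\Gamma|\le2$ and $L\ge k_0+3$. Then $d(\widehat f,f)\to0$ in probability whenever $N/\sigma^4\to\infty$.

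(b) Under the conditions of Lemma 4.1, $\mathbb E\,d(\widehat f,f)\le C(f,P,\Theta)\,\sigma^2/\sqrt N$ for all $N\ge1$ and $\sigma\ge1$.

*Proof.* The estimator $\widehat\Psi$ is unbiased. Its summands and their derivatives up to order three have second moments $O(\sigma^4)$, uniformly in the frequencies. The Sobolev embedding $H^3\subset L^\infty$ in dimension four gives
$$
\mathbb E\|\Psi_{\widehat f,\widehat P}-\Psi\|_\infty\le2\,\mathbb E\|\widehat\Psi-\Psi\|_\infty\le C\sigma^2/\sqrt N. \tag{4.1}
$$
Part (b) follows from Lemma 4.1.

For (a), the map $(f',P')\mapsto\|\Psi_{f',P'}-\Psi\|_\infty$ is continuous. By analyticity and identification, it has no zero on the compact set where $d(f',f)\ge\varepsilon$. It is therefore bounded below there, and (4.1) proves the claim. ∎

Suppose one also matches the debiased empirical bispectrum, whose error is $O(\sigma^3/\sqrt N)$. The same proof then gives consistency when $N/\sigma^6\to\infty$, under the conditions of Proposition 3.3.

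### 4.2 Lower bounds

**Theorem 4.3.** Let $f\in\mathcal F_L$ be supported in the ball of radius $1-\delta$, and let $|\zeta|\le1-\delta$, for some $\delta>0$.

(a) There are segments $(f_t)$ and $(P_t)$, $0\le t\le1$, starting at $f$ and $P$, with the following property. For $t=\min(1,\sigma^2/\sqrt N)$, every estimator has expected error at least $ct$ at one of $(f_t,P)$ and $(f,P_t)$, where $c>0$ does not depend on $N$ or $\sigma$. The segments preserve radial independence, informativeness and the law of $U$.

(b) Let $f$ be radially independent and $U$ uniform. Suppose either that $\zeta$ is independent of $U$, or that Theorem 3.1 applies with $|\Gamma|\ge4$. Then there is a radially independent $f'\not\sim f$ such that no estimator is consistent at both $(f,P)$ and $(f',P)$ when $N=O(\sigma^6)$.

*Proof.* We use the moment expansion of [2, 7]. Consider two models whose clean images have the same mean. Let $X,X'$ be these images minus that mean, with norms at most $R$. By Jensen's inequality, their likelihood ratios against pure noise are at least $e^{-R^2/2\sigma^2}$. The expected product of the two ratios is $\mathbb E\exp(\langle X,X'\rangle_{L^2}/\sigma^2)$, with $X,X'$ independent. For one observation, it follows that
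$$
\chi^2\le e^{R^2/2\sigma^2}\sum_{j\ge2}\frac{\|\mathbb EX^{\otimes j}-\mathbb EX'^{\otimes j}\|^2}{j!\,\sigma^{2j}}. \tag{4.2}
$$
If $N\chi^2=O(1)$, the sum of the two errors of any test is bounded away from zero.

(a) Let $g$ be a radial probability density on the ball of radius $\delta$, and put $f_t=(1-t)f+t\,f*g$. Obtain $P_t$ by adding to $\zeta$, with probability $t$, the first two coordinates of an independent draw from $g$. These operations multiply the $A_j$, and respectively $\mathbb E[h(\theta)\chi_u]$, by $1-t+tg^{\rm ft}$. They therefore preserve the stated properties, and the two models have the same first moment.

Compare both models with $(f,P)$. The first changes each image by $O(t)$, and the second changes it with probability $t$. The $j$th norm in (4.2) is thus at most $tC^j$, and $\chi^2=O(t^2\sigma^{-4})$. Finally,
$$
d(f_t,f)\ge\|f\|_2-\|f_t\|_2\ge t\,(\|f\|_2-\|f*g\|_2).
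$$
The last factor is positive because $|g^{\rm ft}|<1$ away from the origin. The two-point method completes the proof.

(b) For independent shifts, obtain $f'$ by changing the sign of the $H_2$ component of $f$. Different harmonic degrees are uncorrelated, so the first two moments are unchanged. No orthogonal map acts as $I$ on $H_1$ and as $-I$ on $H_2$, so $f'\not\sim f$. For $|\Gamma|\ge4$, take an inequivalent $f_\epsilon$ from Step 3 of Theorem 3.1. In both cases (4.2) is $O(\sigma^{-6})$. ∎

For radially independent molecules under uniform orientations, the sample complexity is therefore $\sigma^6$ with perfect centering or independent shifts, and $\sigma^4$ with informative shifts.

## 5. Extension to few radial shells

Our example of a radially independent molecule uses $(L+1)^2$ radii. At a given spatial resolution, the natural number of radii is proportional to $L$. We show that this order is enough.

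Fix radii $0<\varrho_1<\dots<\varrho_K\le1$. Let $\mathcal S\subset\mathcal F_L$ be the affine space of molecules of mass one of the form
$$
f(x)=\sum_{s=1}^Kh_s(x)\,\mathbf 1\{|x|\le\varrho_s\},
$$
where the $h_s$ are harmonic polynomials of degree at most $L$. The jumps $J_s=h_s(\varrho_s\,\cdot)\in V$ determine $f$.

**Theorem 5.1 (Few shells).** Let $K\ge2L+1$. There is a proper algebraic subset of $\mathcal S$ such that the following hold for every $f$ outside it and every informative $P$.

(a) If $\tilde f\in\mathcal S$ and any pose law $\tilde P$ satisfy $\tilde\Psi=\Psi$, then $\tilde f\sim f$.

(b) If $P\in\mathcal P$ and $\Theta\subset\mathcal S$ is compact and contains $f$, then $\mathbb E\,d(\widehat f,f)\le C(f,P,\Theta)\,\sigma^2/\sqrt N$ for $\sigma\ge1$.

Let $\mathbf J=(J_1^+,J_1^-,\dots,J_K^+,J_K^-)$ list the even and odd parts of the jumps. Let $I_{\mathbf J}$ be the space of complex quadratic forms $q$ with $q(\mathbf J)=0$. Homogenizing to degree $L$ turns the entries of $\mathbf J$ into forms on the complex quadric
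$$
\mathcal Q=\{x_1^2+x_2^2+x_3^2=x_0^2\}\subset\mathbb P^3.
$$
Call $\mathbf J$ *spanning* if the pairwise products of its entries span $V_{2L}$ over $\mathbb C$. These products then embed $\mathcal Q$, so $\mathbf J:\mathcal Q\to\mathbb P^{2K-1}$ is an embedding. The following two lemmas are proved in Appendix D.

**Lemma 5.2 (Extracting the jumps).** On $\mathcal S$, for each $u\ne0$, the matrix $\mathbb E[\mathbf J(\theta)\mathbf J(\theta)^{\mathsf T}\chi_u]$ is obtained from $\omega\mapsto\Psi(\omega,u-\omega)$ by a linear map on a finite-dimensional space of functions. The space and the map do not depend on $(f,P)$.

**Lemma 5.3 (Quadratic equations).** Let $K\ge2L+1$. For $f$ outside a proper algebraic subset of $\mathcal S$, the tuple $\mathbf J$ is spanning and $I_{\mathbf J}$ cuts out $\mathbf J(\mathcal Q)$ as a scheme.

*Proof of Theorem 5.1.* Take $f$ as in Lemma 5.3.

(a) If $q\in I_{\tilde{\mathbf J}}$, Lemma 5.2 gives $\mathbb E[q(\mathbf J(\theta))\chi_u]=0$ for all $u\neq0$. Informativeness gives $q\in I_{\mathbf J}$. The codimension of $I_{\mathbf J}$ is $\dim V_{2L}$, which is the largest possible. Hence $I_{\tilde{\mathbf J}}=I_{\mathbf J}$, and $\tilde{\mathbf J}$ is spanning.

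The surface $\tilde{\mathbf J}(\mathcal Q)$ lies in the irreducible surface $\mathbf J(\mathcal Q)$, so the two coincide. Thus $\tau=\mathbf J^{-1}\circ\tilde{\mathbf J}$ is an automorphism of $\mathcal Q$. Every automorphism of a smooth quadric surface is projective linear.

The map $\tau$ commutes with complex conjugation, so it has a real matrix. It also commutes with $\iota=\operatorname{diag}(1,-1,-1,-1)$, because corresponding entries of $\mathbf J$ and $\tilde{\mathbf J}$ have the same parity. Its matrix cannot anticommute with $\iota$, since $\operatorname{tr}\iota\ne0$. Hence $\tau=\operatorname{diag}(1,G)$ with $G\in O(3)$.

The tuples $\tilde{\mathbf J}$ and $\mathbf J\circ G$ have no base points and define the same map. Their ratio is therefore a regular function on $\mathcal Q$, hence a constant $c$. So $\tilde f=c\,f\circ G$, and comparing masses gives $c=1$.

(b) Appendix D proves the inequality of Lemma 4.1 in this setting. Combine it with (4.1). ∎

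## 6. Conclusions

The second-moment recovery found in [3] for translations persists under rotation and projection, for generic angularly band-limited molecules and shifts that depend generically on the orientation. In that setting, uniform orientations no longer force the use of third moments.

The results are information-theoretic. The proofs use analytic continuation and compactness, so the constants are not explicit. They may be very large when $L$ is large or the shifts are small. We have not shown that the estimator can be computed efficiently, or that the angular band limit can be removed.

## Appendix A. Supplementary material for Section 2

We first record two classical facts.

*Great circles.* Let $v$ have degree $k\ge1$ and top harmonic component $h$, and write $e_\phi=(\cos\phi,\sin\phi)$. The coefficient of $e^{ik\phi}$ in $v(Ue_\phi)$ is $2^{-k}h(U(e_1-ie_2))$. The point $[U(e_1-ie_2)]$ lies on the irreducible conic $x\cdot x=0$ and determines the range of $U$. Since $h$ is not divisible by $x\cdot x$, the coefficient vanishes for only finitely many viewing directions. In particular, if the viewing direction is not confined to a finite set, no nonzero polynomial on $S^2$ vanishes almost surely at $\theta$.

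*Balls.* Let $Y\in H_\ell$ and $\vartheta\in S^2$. The Fourier transform of $Y\mathbf 1\{|x|\le\varrho\}$ at $r\vartheta$ is $4\pi(-i)^\ell\varrho^{\ell+2}r^{-1}j_{\ell+1}(\varrho r)Y(\vartheta)$. By the finite expansion of the spherical Bessel function $j_{\ell+1}$, this equals
$$
-\frac{2\pi\varrho}{r^2}\sum_\pm e^{\mp i\varrho r}\,p_\ell\Big(\frac{\mp i}{\varrho r}\Big)\,Y(\pm\varrho\vartheta), \tag{A.1}
$$
where $p_\ell$ is a polynomial with $p_\ell(0)=1$.

*Proof of Proposition 2.2.* (a) Take $f=\sum_jc_jY_j\mathbf 1\{|x|\le\varrho_j\}$, with distinct radii, nonzero $c_j$ and mass one. By (A.1), $A_j(r^2)$ is a nontrivial rational combination of $e^{\pm i\varrho_jr}$. Distinct exponentials are independent over the rational functions, so $f$ is radially independent.

For each $m$, linear independence of the functions $a^kA_j(a)$, $k\le m$, is the nonvanishing of their Gram determinant on $[0,1]$. This determinant is a polynomial in $f$. The exceptional molecules thus form a countable union of proper algebraic subsets.

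(b) Let $(h_j)$ be a basis of $V_{2L}$. A law is informative exactly when some square matrix $(\mathbb E[h_j(\theta)\chi_{u_k}])$ is invertible. This condition is open. The determinant is polynomial along segments of laws, so density follows once we exhibit one informative law.

Let $U_0$ have the given law and put $\theta_0=U_0e_1$. Let $Q$ be independent of $U_0$ and uniform on $O(2)$. Choose a Borel injection $\tau:S^2\to[\delta/2,\delta]$, and set
$$
(U,\zeta)=(U_0Q^{\mathsf T},\ \tau(\theta_0)Qe_1).
$$
This is a pose law with the required marginal, and $\zeta$ determines both $\theta_0$ and $Qe_1$. If $\mathbb E[h(\theta)\mid\zeta]=0$, then for every $\varepsilon>0$,
$$
\mathbb E\big[h(U_0Q^{\mathsf T}e_1)\,h(\theta_0)\ \big|\ |Qe_1-e_1|<\varepsilon\big]=0.
$$
Letting $\varepsilon\to0$ gives $\mathbb Eh(\theta_0)^2=0$. Hence $h=0$.

(c) Given $\theta$, the vector $Ue_2$ is uniform on the circle orthogonal to $\theta$. Hence
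$$
\mathbb E[\zeta_1^j\zeta_2^{2k}\mid\theta]=c_k\,\mathbb E_Z\big[(Z\cdot\theta)^j(|Z|^2-(Z\cdot\theta)^2)^k\big],\qquad c_k>0.
$$
Suppose $\mathbb E[h(\theta)\mid\zeta]=0$. Then $h$ is orthogonal to these functions, and hence to every $\mathbb E_Z[|Z|^{2k}(Z\cdot\theta)^j]$. In particular it is orthogonal to $\mathbb E_Z[|Z|^{2k+\ell}\mathsf P_\ell(Z\cdot\theta/|Z|)]$, where $\mathsf P_\ell$ is the Legendre polynomial.

By the reproducing formula, the component $h_\ell\in H_\ell$ of $h$ satisfies $\mathbb E[|Z|^{2k}h_\ell(Z)]=0$ for all $k$. Thus $\mathbb E[h_\ell(Z)\mid|Z|]=0$, and $h_\ell=0$ by hypothesis. Finally, $4L+1$ or more generic points have distinct norms. No nonzero element of $H_\ell$ vanishes at all of them, since $\dim H_\ell\le4L+1$. ∎

## Appendix B. Supplementary material for Section 3

*Proof of Lemma 3.2.* Let $S=T^{-1}$. By (2.3) at $u=0$ and the Funk–Hecke formula,
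$$
\tilde{\mathbb E}[v(Ue)w(Ue')]=\sum_{k\le L}\mathsf P_k(e\cdot e')\,\langle(Sv)_k,(Sw)_k\rangle. \tag{B.1}
$$
Take $v=w=Y_j$ and sum over the $j$ with $\ell_j=\ell$. By the addition theorem, the left side becomes $(2\ell+1)\mathsf P_\ell(e\cdot e')$. Hence $(SY_j)_k=0$ for $k\ne\ell$, and $S$ preserves each $H_\ell$.

Next we show that $\tilde{\mathbb E}h(\theta)=0$ for $h\in H_J$, $1\le J\le2L$. The functions $(\xi\cdot x)^J$ with $\xi\in\mathbb C^3$ and $\xi\cdot\xi=0$ span $H_J$ over $\mathbb C$. For $J<2L$, such a function is a product of two harmonics of different degrees at most $L$. Then (B.1), extended bilinearly, gives the claim.

For $J=2L$, take $v=w=(\xi\cdot x)^L$ and put $\kappa=\tilde{\mathbb E}(\xi\cdot\theta)^{2L}$. By (B.1),
$$
\tilde{\mathbb E}[v(Ue_\phi)v(Ue_{\phi'})]=\kappa\,\mathsf P_L(\cos(\phi-\phi')).
$$
Write $\xi\cdot Ue_\phi=\alpha e^{i\phi}+\beta e^{-i\phi}$ and compare the coefficients of $e^{i(L-2j)(\phi-\phi')}$:
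$$
\binom Lj^2\,\tilde{\mathbb E}(\alpha\beta)^L=\kappa\,4^{-L}\binom{2j}{j}\binom{2L-2j}{L-j}.
$$
From $j=0$ to $j=1$, the left side is multiplied by $L^2$ and the right side by $L/(2L-1)$. These factors differ, so $\kappa=0$. Consequently $\tilde{\mathbb E}[v(\theta)w(\theta)]=\langle v,w\rangle$ on $V$, and (B.1) shows that $T$ is orthogonal.

Fix $k\le L$. Let $\tilde m\in V_{2L}$ represent the functional $h\mapsto\tilde{\mathbb E}[h(\theta)\zeta_1^k]$ on $V_{2L}$. Differentiate (2.3) $k$ times in $u_1$ at $u=0$, with $e=e'=e_1$. This gives $\mathcal M_{\tilde m}=T\mathcal M_{m_k}T^{-1}$. Applying both sides to $1$ yields $\Pi\tilde m=Tm_k$.

The squared Frobenius norm of $\mathcal M_h$ is a positive definite, $O(3)$-invariant quadratic form in $h\in V_{2L}$. It therefore equals $\sum_Jc_J\|h_J\|^2$ with all $c_J>0$. It takes the same value at $\tilde m$ and $m_k$, and the terms with $J\le L$ already agree. The remaining components of $\tilde m$ must vanish, so $\tilde m=Tm_k$. ∎

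*Proof of Proposition 3.3.* By Appendix A, Theorem 2.4 applies. Let $S=T^{-1}$. If $\deg v\le k$, the Fourier coefficients of $\phi\mapsto v(Ue_\phi)$ vanish beyond order $k$. By (2.3) at $u=0$, those of $\phi\mapsto Sv(Ue_\phi)$ have mean square zero under $P$ beyond order $k$. The fact on great circles then gives $\deg Sv\le k$.

Put $\omega_3=-\omega_1-\omega_2$ and $a_i=|\omega_i|^2$. Insert (2.1) in $\mathcal B$. The coefficient of $A_j(a_1)A_k(a_2)A_l(a_3)$ is a real $O(2)$-invariant polynomial in $(\omega_1,\omega_2)$, hence a polynomial in $(a_1,a_2,a_3)$. Substitute $\tilde A=MA$ in $\tilde{\mathcal B}=\mathcal B$, apply the separation principle, and evaluate at $\omega_1=\omega_2=e_1$. Since (2.6) is constant, we obtain
$$
\mathbb E[(Sv\,Sw\,Sz)(\theta)]=\tilde{\mathbb E}[(vwz)(\theta)],\qquad v,w,z\in V.
$$
If $\deg v+\deg w\le L$, the right side equals $\mathbb E[(S(vw)\,Sz)(\theta)]$ by (2.3). Thus $Sv\,Sw-S(vw)$ lies in $V$ and is orthogonal to $V$ under the law of $\theta$. It is therefore zero, and Lemma 2.5 applies. ∎

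## Appendix C. Supplementary material for Section 4

*Proof of Lemma 4.1.* We may replace $\Theta$ by its $O(3)$-orbit, which is still compact and spans a finite-dimensional space. Suppose the lemma fails. Then there are $(f_m,P_m)$ with $\varepsilon_m=d(f_m,f)>0$ and $\|\Psi_m-\Psi\|_\infty=o(\varepsilon_m)$. Compactness and identification give $\varepsilon_m\to0$.

Apply orthogonal maps so that $\|f_m-f\|_2=\varepsilon_m$, and pass to a subsequence with $(f_m-f)/\varepsilon_m\to g$. Then
$$
\|g\|_2=1,\qquad \int g=0,\qquad g\perp\text{the tangent space at }f\text{ of the orbit of }f. \tag{C.1}
$$
We show that $g$ is tangent to the orbit, which is a contradiction.

*Linearization.* Let $\dot A$ be the radial functions of $g$, and fix $0<|u|<1$. The map $B\mapsto A(a)^{\mathsf T}BA(b)$ is injective on the finite-dimensional space of polynomial matrices of degree at most $2L$. The $B_m^u$ are bounded, so (2.4) first gives $B_m^u-B^u=O(\varepsilon_m)$. It then shows that $(B_m^u-B^u)/\varepsilon_m$ converges to some $\dot B^u$ with
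$$
\dot A(a)^{\mathsf T}B^uA(b)+A(a)^{\mathsf T}B^u\dot A(b)+A(a)^{\mathsf T}\dot B^uA(b)=0.
$$
Write $\dot A=MA+M'C$ as in the proof of Theorem 2.4. Separation gives $B^uM'(b)=0$, so $M'=0$. It also gives $M(a)^{\mathsf T}B^u+B^uM(b)=-\dot B^u$.

Define $T(r)$ by (2.6), so that $g^{\rm ft}(r\,\cdot)=T(r)[f^{\rm ft}(r\,\cdot)]$. For $u=re+r'e'$, with $r,r'$ nonzero and not poles,
$$
\mathbb E\big[\{T(r)v(Ue)\,w(Ue')+v(Ue)\,T(r')w(Ue')\}\chi_u\big]=-\Lambda_u[v(Ue)w(Ue')], \tag{C.2}
$$
where $\Lambda_u=\lim_m\varepsilon_m^{-1}(\mathbb E_m-\mathbb E)[\,\cdot\,\chi_u]$. This limit exists on the span of the products that occur. The span is finite-dimensional and the admissible pairs $(e,e')$ are dense. It therefore contains $v(Ue)w(Ue')$ for all $e,e'$.

*There are no poles.* Take $e=e'=e_1$ and $u=\lambda e_1$. The bilinear form $b_\lambda(v,w)=\mathbb E[v(\theta)w(\theta)\chi_u]$ is nondegenerate for small $\lambda$. By (C.2),
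$$
b_\lambda(T(r)v,w)+b_\lambda(v,T(\lambda-r)w)
$$
does not depend on $r$. If $r_0$ were a pole, we could choose a small $\lambda$ for which $\lambda-r_0$ is not a pole, a contradiction. Hence $T(r)=\sum_{j\le k}r^jT_j$.

*The degree is zero.* Suppose $k\ge1$. Fix $u$, take $e=e_1$ and $r'=-|u-re_1|$, and let $r\to\infty$. Then $e'\to e_1$ and $r'/r\to-1$, while the right side of (C.2) stays bounded. Dividing by $r^k$ and using informativeness gives
$$
T_kv\cdot w+(-1)^kv\cdot T_kw=0.
$$
Taking $w=1$ shows that $T_k$ is multiplication by a polynomial. This polynomial is constant, because $T_k$ preserves $V$. For even $k$, the identity forces the constant to vanish. For odd $k$, it vanishes because $T_k$ reverses parity. So $T(r)$ is a constant $T$. It is real and parity preserving, and $T1=0$ because $\int g=0$.

*The constant is an infinitesimal rotation.* By continuity, (C.2) now holds at $e=e'=e_1$ for all $0<|u|<1$. Compare the pairs $(v,w)$ and $(vw,1)$, where $\deg v+\deg w\le L$. Informativeness gives $T(vw)=Tv\,w+v\,Tw$.

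Since $T(x_i^L)=Lx_i^{L-1}Tx_i\in V$ and $Tx_i$ is odd, $Tx_i$ is linear. Applying $T$ to $\sum_ix_i^2=1$ shows that its matrix is skew-symmetric. Thus $g$ is tangent to the orbit of $f$, contradicting (C.1). ∎

## Appendix D. Supplementary material for Section 5

*Proof of Lemma 5.2.* By (A.1),
$$
r^2f^{\rm ft}(r\vartheta)=\sum_{s}\sum_{\epsilon=\pm1}e^{-i\epsilon\varrho_sr}g_{s,\epsilon}(1/r;\vartheta).
$$
Here $g_{s,\epsilon}$ is a polynomial in $1/r$ of bounded degree with coefficients in the complexification of $V$, and $g_{s,\epsilon}(0;\vartheta)=-2\pi\varrho_sJ_s(\epsilon\vartheta)$. Put $r=|\omega|$ and $r'=|u-\omega|$. Then $r^2r'^2\Psi(\omega,u-\omega)$ is a combination of the exponentials $e^{-i\epsilon\varrho_sr-i\epsilon'\varrho_{s'}r'}$ with coefficients
$$
\mathbb E\big[g_{s,\epsilon}(1/r;U\omega/r)\;g_{s',\epsilon'}(1/r';U(u-\omega)/r')\,\chi_u\big].
$$
By Step 1 of Theorem 2.4, these are Laurent polynomials in $(r,r')$ of bounded degree. The exponentials are independent over the rational functions. Each coefficient is therefore a linear function of the restriction of $\Psi(\omega,u-\omega)$ to any open set of $\omega$.

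Take $\omega=re_1$ and let $r\to\infty$. The coefficient tends to
$$
4\pi^2\varrho_s\varrho_{s'}\,\mathbb E[J_s(\epsilon\theta)J_{s'}(-\epsilon'\theta)\chi_u].
$$
Sums and differences over the signs give the required matrix. ∎

*Proof of Lemma 5.3.* We first find one complex tuple with the stated properties. The matrix
$$
\begin{pmatrix}x_1+ix_2&x_3+x_0\\x_3-x_0&-x_1+ix_2\end{pmatrix}
$$
has rank one exactly on $\mathcal Q$. This identifies $\mathcal Q$ with $\mathbb P^1\times\mathbb P^1$ and $\iota$ with the exchange of the factors. In affine coordinates $(s,t)$, the forms of degree $L$ have the basis $s^it^j$, $0\le i,j\le L$.

Let $\mathcal A$ be the set of $4L$ lattice points on the boundary of the square $[0,L]^2$. The span of the corresponding monomials has a symmetric part of dimension $2L+1$ and an antisymmetric part of dimension $2L-1$. Since $K\ge2L+1$, this is the span of the entries of some complex tuple $\mathbf J^0$ with the required parities. The tuple is spanning, because $\mathcal A+\mathcal A=\{0,\dots,2L\}^2$.

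Any linear relation among the entries, multiplied by any coordinate, belongs to $I_{\mathbf J^0}$. We may therefore work in coordinates $z_\alpha$, $\alpha\in\mathcal A$. The equations include $z_\alpha z_\beta=z_\gamma z_\delta$ whenever $\alpha+\beta=\gamma+\delta$.

If the four corner coordinates vanish, the equations $z_{i0}^2=z_{i-1,0}z_{i+1,0}$ and their analogues on the other edges force all coordinates to vanish. So the four corner charts cover the zero scheme. In the chart $z_{00}=1$, the equations give $z_{i0}=z_{10}^i$, $z_{0j}=z_{01}^j$ and $z_{ij}=z_{i0}z_{0j}$. This is exactly the corresponding chart of $\mathbf J^0(\mathcal Q)$. The other corners are symmetric.

We now pass to generic tuples. Let $\Omega$ be the Zariski open set of spanning complex tuples. Over $\Omega$, the spaces $I_{\mathbf J}$ form a vector bundle. They define a closed subscheme $\mathcal Y\subset\Omega\times\mathbb P^{2K-1}$ containing the family $\mathcal X\cong\Omega\times\mathcal Q$ of images. Let $\mathcal I$ be the ideal sheaf of $\mathcal X$ in $\mathcal Y$.

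Since $\mathcal X$ is flat over $\Omega$, the sequence $0\to\mathcal I\to\mathcal O_{\mathcal Y}\to\mathcal O_{\mathcal X}\to0$ stays exact on fibers. Hence $\mathcal I$ restricts to zero over $\mathbf J^0$. By Nakayama's lemma, its support misses that fiber. The projection of the support to $\Omega$ is closed, so $\mathcal X=\mathcal Y$ over a nonempty Zariski open set.

The two properties are invariant under rescaling $\mathbf J$. They therefore hold outside a proper algebraic cone, which meets the real hyperplane of mass one in a proper algebraic subset. ∎

*Stability for Theorem 5.1(b).* Suppose the inequality of Lemma 4.1 fails. Using part (a), construct $f_m$, $\varepsilon_m$ and $g$ as in (C.1). Let $\dot{\mathbf J}$ be the tuple of $g$. By Lemma 5.2, for $0<|u|<1$,
$$
\mathbb E_m[\mathbf J_m\mathbf J_m^{\mathsf T}(\theta)\chi_u]-\mathbb E[\mathbf J\mathbf J^{\mathsf T}(\theta)\chi_u]=o(\varepsilon_m).
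$$
Given $q\in I_{\mathbf J}$, the vector bundle property provides $q_m\in I_{\mathbf J_m}$ with $q_m\to q$. Pairing the display with $q_m$ gives $\mathbb E[q_m(\mathbf J(\theta))\chi_u]=o(\varepsilon_m)$. By informativeness, $q_m(\mathbf J)=o(\varepsilon_m)$ in $V_{2L}$. Expanding $q_m(\mathbf J_m)=0$ to first order now gives $dq_{\mathbf J}(\dot{\mathbf J})=0$.

Since $I_{\mathbf J}$ cuts out the smooth surface $\mathbf J(\mathcal Q)$ as a scheme, $\dot{\mathbf J}$ is everywhere tangent to the cone over it. Modulo $\mathbf J$, it defines a regular vector field on $\mathcal Q$. Such fields form the Lie algebra $\mathfrak{so}(4,\mathbb C)$. This one is real and $\iota$-invariant, so it is an infinitesimal rotation of $S^2$.

Hence $g$ is a tangent vector to the orbit plus a multiple of $f$. The multiple is zero because $\int g=0$. This contradicts (C.1). ∎
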